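# Tests at vanishing levels and the minimum sample size for positive false discovery rate control

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many observations per null does a multiple testing procedure need in order to make a discovery while controlling the positive false discovery rate (pFDR), when effects are weak and every null has its own nuisance parameter? The answer is known for particular statistics, such as $t$ and $F$. We find the asymptotic minimum over all procedures, including those that pool data across nulls. The result covers smooth parametric models, vector-valued effects and every growth rate of the number of nulls. It rests on a representation theorem for tests whose level tends to zero: the possible local limits of power divided by level are exactly the Laplace transforms of subprobability measures on a certain convex set. At subexponential levels this set is the Fisher ellipsoid. At exponentially small levels it is determined by the logarithmic Voronoi cell of the null model, and can depend on null distributions far from the true one. We evaluate the bound for normal means, heavy-tailed noise and the Behrens–Fisher problem. We also disprove Chi's conjecture that Studentizing the score minimizes the sample size.

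## 1. Introduction

Suppose a procedure rejects $R$ nulls, of which $V$ are true. The false discovery rate $E[V/(R\vee 1)]$ [3] can always be controlled by rejecting nothing. The pFDR, $E[V/R\mid R>0]$ [20], offers no such escape. When the data cannot give arbitrarily strong evidence against a null, the pFDR has a positive lower bound [8], and a target level can be met only if each null has enough observations.

Chi [5] computed the required number for $t$ tests, $F$ tests and Studentized tests based on split samples. For effects of size $\delta\to0$ it has order $1/\delta$, with a constant depending on the statistic. He asked what the best attainable performance is when the data distributions are only partly known, conjectured that the Studentized score is optimal, and left multivariate statistics open. Later work treats the ordinary $t$ statistic for nonnormal data [6], and fully known distributions with finitely many nulls [7]. These results give no bound over all procedures in the presence of nuisance parameters.

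The usual efficiency theories do not give one either. The pFDR depends on the ratio of power to level, which here stays bounded while both terms tend to 0, often exponentially fast. Le Cam's representation theorem for tests [21, Chapter 15] determines power up to an additive $o(1)$. Error exponents, both classical [4, 15] and recent [13, 17], determine it up to a factor $e^{o(n)}$. Moderate deviation bounds such as [12] concern subexponential levels, where Fisher information still governs the answer.

We characterize all limits of the ratio itself. The central object is the set of distributions whose closest null, in Kullback–Leibler divergence, is a given one. Algebraic statisticians call it a logarithmic Voronoi cell [1, 2]. To our knowledge, its role as an exact efficiency bound is new.

### 1.1. Setup and basic approach

Let $P_{\theta,\eta}$ have density $p_{\theta,\eta}$ with respect to a $\sigma$-finite measure on $\Omega$. Here $\theta\in\mathbb R^k$ is the effect and $\eta\in\Xi\subset\mathbb R^d$ is the nuisance parameter. The null is $\theta=0$. Write $P_\eta=P_{0,\eta}$, $p_\eta=p_{0,\eta}$ and $\ell_{\theta,\eta}=\ln p_{\theta,\eta}$. Let $S_\eta$ and $Z_\eta$ be the gradients of $\ell$ in $\theta$ and in $\eta$ at $(0,\eta)$, and let $\ddot\ell_\eta$ be its Hessian in $\eta$. The following are assumed for every $\eta_0$ in the interior $\Xi^o$.

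**Condition 1.** On a ball around $(0,\eta_0)$, $\ell_{\theta,\eta}(\omega)$ is finite and $C^3$ for every $\omega$. Its derivatives of orders 1 to 3 are bounded there in norm by $B(\omega)$, where $\int e^{sB}dP_{\eta_0}<\infty$ for some $s>0$.

**Condition 2.** The Fisher information for $(\theta,\eta)$ at $(0,\eta_0)$ is nonsingular.

**Condition 3.** The map $\eta\mapsto P_\eta$ is one-to-one and continuous in total variation on $\Xi$. For each $\epsilon>0$ there are finitely many sets $\Omega_j$ with $P_{\eta_0}(\Omega_j)\le\epsilon$, such that $\max_jP_\eta(\Omega_j)\ge1-\epsilon$ for all $\eta$ outside a compact subset of $\Xi$.

The last requirement is void if $\Xi$ is compact. One more condition is used only for superexponentially small levels. It expresses that the nuisance parameter limits the evidence in one observation, as an unknown variance does.

**Condition 4.** $B\le C_1+C_2\ln(p_{\eta'}/p_{\eta_0})$ for some $\eta'\in\Xi$ and $C_1,C_2>0$.

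Our approach is to study the distribution of the data *given rejection*. If this distribution is better explained by another null $P_{\eta'}$ than by $P_\eta$, the test rejects far more often under $\eta'$ than under $\eta$. It must then waste almost all of its level at $\eta$. We show that this constraint, together with an entropy constraint, is the only one.

**Notation.** We write $\nu g=\int g\,d\nu$, $\bar g$ for a sample average, and $D(\nu\|P)$ for Kullback–Leibler divergence. The efficient score $\tilde S_\eta$ is the residual of $S_\eta$ after regression on $Z_\eta$ under $P_\eta$, and $I_\eta$ is its covariance matrix. For a measure $\Pi$ on $\mathbb R^k$, $\hat\Pi(t)=\int e^{t\cdot y}\,\Pi(dy)$. The constant $C$ may change from line to line.

### 1.2. Outline

Section 2 gives the representation theorem. Section 3 derives the minimum sample size and computes examples. Section 4 disproves the conjecture and treats convex nonparametric nulls. Section 5 is a summary, and the longer proofs are in the Appendix.

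## 2. Tests at vanishing levels

### 2.1. Main results

A test $\phi_n:\Omega^n\to[0,1]$ has level $u_n$ if $P_\eta^n\phi_n\le u_n$ for **all** $\eta\in\Xi$. Consider any sequence of pairs $(n,u_n)$ with

$$n\to\infty,\qquad L_n:=\ln(1/u_n)\to\infty,\qquad L_n/n\to c\in[0,\infty].$$

Put $a_n=1$ if $c>0$ and $a_n=\sqrt{L_n/n}$ if $c=0$. In both cases $na_n^2\to\infty$. The *relative power* of $\phi_n$ is

$$\rho_n(t,\eta)=u_n^{-1}\,P^n_{t/(na_n),\,\eta}\,\phi_n,\qquad t\in\mathbb R^k.$$

For $\eta\in\Xi^o$, let $\mathcal V_\eta$ be the set of probability measures $\nu$ that have a bounded density with respect to $P_\eta$ and satisfy

$$\nu\ln(p_{\eta'}/p_\eta)\le0\quad\text{for all }\eta'\in\Xi. \tag{2.1}$$

The integral is well defined in $[-\infty,\infty)$. Thus $\nu\in\mathcal V_\eta$ when $\eta$ is a global maximizer of the null log-likelihood of the population $\nu$. Define

$$K_\eta(c)=\text{closure of }\{\nu S_\eta:\ \nu\in\mathcal V_\eta,\ D(\nu\|P_\eta)\le c\},\qquad 0<c\le\infty. \tag{2.2}$$

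For $c=0$, where the scaling is different, define instead

$$K_\eta(0)=\{y:\ y^TI_\eta^{-1}y\le2\}.$$

All these sets are convex and contain 0.

**Theorem 2.1.** *Assume Conditions 1–3, and also Condition 4 if $c=\infty$.*

a) *Let $\phi_n$ be any tests of level $u_n$ and let $\eta\in\Xi^o$. Every subsequence has a further subsequence along which $\rho_n(\cdot,\eta)\to\hat\Pi$ locally uniformly, where $\Pi$ is a subprobability measure on $K_\eta(c)$.*

b) *Conversely, let $\Xi_1\subset\Xi^o$ be compact. For $\eta\in\Xi_1$, let $\Pi_\eta$ be a subprobability measure on $K_\eta(c)$, weakly continuous in $\eta$. There is one sequence of tests of level $u_n$ with $\rho_n(t,\eta)\to\hat\Pi_\eta(t)$, uniformly for $\eta\in\Xi_1$ and bounded $t$.*

**Remark.** (1) For $k=1$, put $\kappa_\eta(c)=\max K_\eta(c)$. The envelope of the limiting relative power for $t\ge0$ is $e^{t\kappa_\eta(c)}$.

(2) If the $\Pi_\eta$ are probability measures, the tests in b) have null rejection probability $(1+o(1))u_n$ throughout $\Xi_1$, however small $u_n$ is. No invariance or sufficient statistic is needed.

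### 2.2. Preliminaries

Fix $\eta_0\in\Xi^o$. By Condition 1, $p_{\theta,\eta}\le p_{\eta_0}e^{|(\theta,\eta-\eta_0)|B}$. After shrinking the ball and $s$, the function $e^{sB}\sup p_{\theta,\eta}$ is therefore integrable. This justifies the limits and derivatives taken under integral signs below, and the usual identities for scores and information. Under Condition 4, Condition 1 also gives

$$B\le2C_1+2C_2\ln(p_{\eta'}/p_\eta)\quad\text{for }\eta\text{ near }\eta_0. \tag{2.3}$$

By Condition 3 and compactness,

$$\inf_{|\eta-\eta_0|\ge r}\|P_\eta-P_{\eta_0}\|_{TV}>0\quad\text{for every }r>0. \tag{2.4}$$

We use the Donsker–Varadhan formula (see [10]),

$$D(\nu\|P)=\sup_{g\text{ bounded}}\{\nu g-\ln Pe^g\}. \tag{2.5}$$

The resulting inequality extends to $\nu$-integrable $g$. Taking $g=sB$, or using (2.3) if $c=\infty$, shows that $K_\eta(c)$ is bounded, locally uniformly in $\eta$.

Truncating $Z_{\eta_0}$, centering it and applying a linear map gives a bounded $\mathbb R^d$-valued function $g_0$ with

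$$P_{\eta_0}g_0=0,\qquad P_{\eta_0}[Z_{\eta_0}g_0^T]=\mathrm{Id}. \tag{2.6}$$

Let $\mathcal T_\eta$ be the space of bounded $f$ with $P_\eta f=0$ and $P_\eta[fZ_\eta]=0$. For any bounded $f$, the function $f-P_{\eta_0}f-P_{\eta_0}[fZ_{\eta_0}]\cdot g_0$ lies in $\mathcal T_{\eta_0}$. Hence $\mathcal T_{\eta_0}$ is dense in the orthogonal complement of $1$ and $Z_{\eta_0}$ in $L^2(P_{\eta_0})$.

The next three results hold under the assumptions of Theorem 2.1 and are proved in the Appendix.

**Lemma 2.1.** *Let $\phi_n$ have level $u_n$ and let $\eta_n\to\eta_0\in\Xi^o$. Define the subprobability measure $dM_n=u_n^{-1}\phi_n\,dP^n_{\eta_n}$, and let $Y_n=\bar S_{\eta_n}/a_n$. Then*

$$\limsup_n M_ne^{x(|Y_n|+\bar B)}<\infty\quad\text{for all }x>0,$$

*and $\rho_n(t,\eta_n)-M_ne^{t\cdot Y_n}\to0$ uniformly for bounded $t$.*

In particular, on a compact set of $(t,\eta)$, one constant bounds the relative powers of all tests of level $u_n$ for large $n$.

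**Lemma 2.2.** *Let $\eta\in\Xi^o$.*

1) *There is $\epsilon>0$ such that $K_\eta(c')\supset\{|y|\le\epsilon\sqrt{c'}\}$ for all small $c'>0$.*

2) *Let each probability measure $\nu_n$ have a bounded density with respect to $P_\eta$. Suppose $\nu_nB=O(1)$ and $\sup_{\eta'}\nu_n\ln(p_{\eta'}/p_\eta)=O(1/n)$. Then $\nu_nZ_\eta=O(n^{-1/2})$. If also $c>0$ and $\limsup D(\nu_n\|P_\eta)\le c$, then every limit point of $\nu_nS_\eta$ lies in $K_\eta(c)$.*

The main construction is a test that is valid for every nuisance value and has prescribed relative power near a given value $\zeta$.

**Proposition 2.1.** *Let $\eta_0\in\Xi^o$, let $\Pi$ be a subprobability measure on $K_{\eta_0}(c)$, and let $\epsilon,T>0$. There are a ball $U$ around $\eta_0$ and $\gamma\in(0,1)$ with the following property. For every $C_0>0$ there are tests $\phi_{n,\zeta}$, $\zeta\in U$, of level $u_n$, which use only the first $\lfloor(1-\gamma)n\rfloor$ observations, and whose relative powers satisfy, for all large $n$,*

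$$|\rho_{n,\zeta}(t,\eta)-\hat\Pi(t)|\le\epsilon\quad\text{whenever }\ \zeta\in U,\ \ |\eta-\zeta|\le C_0/\sqrt n,\ \ |t|\le T.$$

### 2.3. Proofs of the main results

*Proof of Theorem 2.1 a).* Apply Lemma 2.1 with $\eta_n=\eta$. Along a subsequence, the law of $Y_n$ under $M_n$ converges weakly to a subprobability measure $\Pi$, and $\rho_n(\cdot,\eta)\to\hat\Pi$ locally uniformly. Let $O$ be a closed ball centered at a point of the support of $\Pi$. It suffices to show that $O$ meets $K_\eta(c)$.

The numbers $z_n=M_n(Y_n\in O)$ are eventually bounded away from 0. Let $M_n'$ be $M_n$ conditioned on $Y_n\in O$. Following an idea of Csiszár [9], let $\nu_n$ be the average of its $n$ marginals. The density of $M_n'$ with respect to $P_\eta^n$ is at most $1/(z_nu_n)$. So $\nu_n$ has a bounded density, and superadditivity and convexity of $D$ give

$$nD(\nu_n\|P_\eta)\le D(M_n'\|P_\eta^n)\le L_n+O(1).$$

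For every $\eta'\in\Xi$, Jensen's inequality and the level constraint at $\eta'$ give

$$n\,\nu_n\ln\frac{p_{\eta'}}{p_\eta}\le\ln M_n'\Big[\prod_{i=1}^n\frac{p_{\eta'}}{p_\eta}(\omega_i)\Big]\le\ln\frac{P^n_{\eta'}\phi_n}{z_nu_n}\le\ln\frac1{z_n}. \tag{2.7}$$

Also $\nu_nB=M_n'\bar B=O(1)$ and $\nu_nS_\eta/a_n=M_n'Y_n\in O$. Let $y\in O$ be a limit point of the last sequence. If $c>0$, Lemma 2.2 gives $y\in K_\eta(c)$.

If $c=0$, the same lemma gives $\nu_nZ_\eta=o(a_n)$, so $y$ is also a limit point of $\nu_n\tilde S_\eta/a_n$. By (2.5), for any $v\in\mathbb R^k$,

$$a_nv\cdot\nu_n\tilde S_\eta\le D(\nu_n\|P_\eta)+\ln P_\eta e^{a_nv\cdot\tilde S_\eta}\le a_n^2\big(1+\tfrac12v^TI_\eta v+o(1)\big).$$

Taking $v=I_\eta^{-1}y$ gives $y^TI_\eta^{-1}y\le2$. □

Part b) follows from a statement that needs no continuity.

**Proposition 2.2.** *Let $\Xi_1\subset\Xi^o$ be compact. For each $\eta\in\Xi_1$, let $\Pi_\eta$ be a subprobability measure on $K_\eta(c)$. Given $\epsilon,T>0$, there are tests of level $u_n$ such that, for large $n$ and all $\eta\in\Xi_1$ and $|t|\le T$, $\rho_n(t,\eta)$ is within $\epsilon$ of the convex hull of*

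$$\{\hat\Pi_{\eta'}(t):\ \eta'\in\Xi_1,\ |\eta'-\eta|\le\epsilon\}.$$

*Proof.* Apply Proposition 2.1, with tolerance $\epsilon/2$, at each point of $\Xi_1$. Shrink the balls to radius at most $\epsilon/2$ and choose a finite subcover $\{U_j\}$. Let $\gamma$ be the smallest of the corresponding constants.

There is a bounded vector-valued $g$ with $|P_\eta g-P_{\eta'}g|\ge|\eta-\eta'|/C$ on $\Xi_1\times\Xi_1$. Indeed, the function in (2.6) works near a diagonal point, and an indicator works near any other point. Concatenate finitely many of these functions.

Compute $\bar g$ from the last $\lfloor\gamma n\rfloor$ observations, and let $\tilde\eta$ minimize $|\bar g-P_\zeta g|$ over a finite $(1/n)$-net of $\Xi_1$. For $\theta=t/(na_n)$ we have $P_{\theta,\eta}g-P_\eta g=o(n^{-1/2})$. By Chebyshev's inequality,

$$P^n_{\theta,\eta}\big(|\tilde\eta-\eta|>C_0/\sqrt n\big)\le C/C_0^2,$$

uniformly in $\eta\in\Xi_1$ and $|t|\le T$.

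Take the first $j$ with $\tilde\eta\in U_j$, and apply the test $\phi_{n,\tilde\eta}$ belonging to $U_j$. The two stages use disjoint observations. Under every parameter value, the rejection probability is therefore an average of those of the tests $\phi_{n,\zeta}$. This gives level $u_n$ on all of $\Xi$.

By Lemma 2.1, the relative powers of these tests are bounded independently of $C_0$. Taking $C_0$ large makes the contribution of $|\tilde\eta-\eta|>C_0/\sqrt n$ as small as desired, and Proposition 2.1 applies to the rest. □

*Proof of Theorem 2.1 b).* The sets $K_\eta(c)$, $\eta\in\Xi_1$, are uniformly bounded, so $\hat\Pi_\eta(t)$ is jointly continuous. Let $\epsilon\to0$ and $T\to\infty$ slowly enough in Proposition 2.2. □

## 3. The minimum sample size over all procedures

### 3.1. Main results

Fix $\alpha,\pi,\beta\in(0,1)$ with $\alpha+\pi<1$, and put

$$Q=Q_{\alpha,\pi}=\frac{(1-\alpha)(1-\pi)}{\alpha\pi}>1.$$

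Fix nonempty compact sets $A\subset\mathbb R^k\setminus\{0\}$ and $\Xi_1\subset\Xi^o$.

There are $N$ independent testing problems, each with $n$ iid observations. Each null is false with probability $\pi$. A true null has parameter $(0,\eta)$, with $\eta$ drawn from a distribution $G_0$ on $\Xi$. A false null has parameter $(\delta v,\eta)$, with $(v,\eta)$ drawn from a distribution $G_1$ on $A\times\Xi_1$.

A procedure is any measurable, possibly randomized, rule that selects the rejected nulls from all $Nn$ observations. Let $n_*$ be the smallest $n$ for which some procedure satisfies

$$\mathrm{pFDR}\le\alpha\quad\text{and}\quad P(R>0)\ge\beta\qquad\text{for all }G_0,G_1. \tag{3.1}$$

For a compact set $K\subset\mathbb R^k$, define

$$\Psi(K)=\max_\Pi\min_{v\in A}\hat\Pi(v)=\min_G\max_{y\in K}\int e^{v\cdot y}\,G(dv), \tag{3.2}$$

where $\Pi$ and $G$ range over probability measures on $K$ and $A$. The two expressions agree by the minimax theorem [19].

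**Theorem 3.1.** *Let $\delta\downarrow0$ and $N\to\infty$ with $\delta\ln N\to\tau\in[0,\infty]$. Assume Conditions 1–3, and also Condition 4 if $\tau=\infty$. Put*

$$T_*=\sup_{\eta\in\Xi_1}\ \inf\big\{T>0:\ \Psi\big(TK_\eta(\tau/T)\big)>Q\big\}.$$

*Then $T_*<\infty$, and*

$$\delta\,n_*\to T_*\quad\text{if }\tau>0,\qquad\qquad\delta^2n_*\ln N\to T_*^2\quad\text{if }\tau=0.$$

**Remark.** (1) The proof shows that the threshold is sharp. Above it, testing each null separately gives pFDR $\le\alpha$ and $P(R>0)\to1$. Below it, there are $G_0$ and $G_1$ under which every procedure with pFDR $\le\alpha$ has $P(R>0)\to0$, even if it is told $G_0$ and $G_1$.

(2) If $\tau=0$ or Condition 4 holds, the sets $K_\eta(\tau/T)$ stay bounded as $T\to0$, so $T_*>0$.

For a scalar effect and $A=\{1\}$, we have $\Psi(K)=e^{\max K}$. The two extreme regimes then read as follows.

**Corollary 3.1.** *If $k=1$ and $A=\{1\}$ in Theorem 3.1, then*

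$$n_*\sim\frac{\ln Q}{\delta\,\inf_{\Xi_1}\kappa_\eta(\infty)}\quad\text{if }\tau=\infty,\qquad n_*\sim\frac{(\ln Q)^2}{2\delta^2\ln N\,\inf_{\Xi_1}I_\eta}\quad\text{if }\tau=0.$$

The first formula answers the question of [5], where the number of nulls is unlimited. The second agrees with [7, Theorem 3.1], which has no nuisance parameter.

### 3.2. Preliminaries and proofs

Write $\Psi_\eta(T)=\Psi(TK_\eta(\tau/T))$, which is at least 1.

**Lemma 3.1.** 1) *If $T<T'$, then $\Psi_\eta(T')\ge\Psi_\eta(T)^\lambda$ for some $\lambda>1$.* 2) *$\Psi_\eta(T)\to\infty$ as $T\to\infty$.* 3) *$\Psi_\eta(T)$ is lower semicontinuous in $\eta$.*

*Proof.* 1) By Jensen's inequality, $\Psi(\lambda K)\ge\Psi(K)^\lambda$ for $\lambda\ge1$. It suffices to show $T'K_\eta(\tau/T')\supset\lambda TK_\eta(\tau/T)$ for some $\lambda>1$. This is clear if $\tau$ is $0$ or $\infty$.

Otherwise put $c=\tau/T$. For small $\epsilon>0$, write $\tau/T'=sc+(1-s)\epsilon$, so that $s=T/T'-O(\epsilon)$. Convexity of $\mathcal V_\eta$ and of $D$, Lemma 2.2 1) and the boundedness of $K_\eta(c)$ give

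$$K_\eta(\tau/T')\supset sK_\eta(c)+(1-s)K_\eta(\epsilon)\supset(s+\sqrt\epsilon/C)K_\eta(c).$$

The last factor exceeds $T/T'$ when $\epsilon$ is small.

2) By Lemma 2.2 1), $TK_\eta(\tau/T)$ contains balls around 0 whose radii tend to infinity. Take $\Pi$ uniform on their boundaries and use $0\notin A$.

3) Apply Proposition 2.1 at $\eta_0$ to a measure attaining $\Psi_{\eta_0}(T)$. For $\eta\in U$, apply Theorem 2.1 a) to the tests $\phi_{n,\eta}$. This yields a subprobability measure $\Pi'$ on $K_\eta(\tau/T)$ with $\min_{v\in A}\hat\Pi'(Tv)\ge\Psi_{\eta_0}(T)-\epsilon$. □

*Proof of Theorem 3.1.* The open sets $\{\eta:\Psi_\eta(T)>Q\}$ increase with $T$ and cover $\Xi_1$. Hence $T_*<\infty$.

Given $T>0$, let $n=\lceil T/\delta\rceil$ if $\tau>0$ and $n=\lceil T^2/(\delta^2\ln N)\rceil$ if $\tau=0$. For any levels with $L_n\sim\ln N$, we then have $c=\tau/T$ and $\delta na_n\to T$. Since observations can be discarded, it suffices to show that (3.1) is eventually attainable if $T>T_*$ and eventually unattainable if $T<T_*$.

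*The case $T>T_*$.* By Lemma 3.1, $\inf_{\Xi_1}\Psi_\eta(T)>Q$. Take $u_n=(\ln N)/N$, and apply Proposition 2.2 to measures attaining $\Psi_\eta(T)$. This gives tests of level $u_n$ whose power is eventually at least $Qu_n$ at every $(\delta v,\eta)$ with $(v,\eta)\in A\times\Xi_1$.

Apply this test to each null, with independent randomization. The pFDR then equals the conditional probability that a null is true given that it is rejected [20]. Therefore

$$\mathrm{pFDR}\le\frac{(1-\pi)u_n}{(1-\pi)u_n+\pi Qu_n}=\alpha,\qquad P(R=0)\le(1-\pi Qu_n)^N\to0.$$

*The case $T<T_*$.* By Lemma 3.1 1), some $\eta\in\Xi_1$ has $\Psi_\eta(T)<Q$. Choose $\alpha'>\alpha$ with $Q':=Q_{\alpha',\pi}>\Psi_\eta(T)$. Let $G$ attain the minimum in (3.2) for $K=TK_\eta(c)$. Let $G_1$ draw $v$ from $G$ and fix the nuisance parameter at $\eta$.

Denote by $q$ the density of a sample under a false null, and by $p_{G_0}$ its density under a true null. The set of tests is convex and weak\* compact. The minimax theorem, with $G_0$ ranging over finitely supported distributions, gives

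$$\inf_{G_0}\int(q-Q'p_{G_0})_+=\max_\phi\Big\{\int\phi q-Q'\sup_{\eta'}P^n_{\eta'}\phi\Big\}. \tag{3.3}$$

Put $u_n=1/(N\ln N)$. We claim that (3.3) is eventually at most $Q'u_n$. Otherwise, along a subsequence, there are tests $\phi$ of size $z$ with $\int\phi q>Q'(z+u_n)$. The tests $\phi u_n/(z+u_n)$ then have level $u_n$, and their relative power averaged over $G$ exceeds $Q'$. By Theorem 2.1 a), the upper limit of this average is at most

$$\max_{y\in K_\eta(c)}\int e^{Tv\cdot y}\,G(dv)=\Psi_\eta(T)<Q'.$$

This contradiction proves the claim. So some $G_0$ has $\int(q-Q'p_{G_0})_+\le2Q'u_n$.

Under $(G_0,G_1)$, the posterior probability that the $i$th null is true, given all the data, is

$$l_i=\frac{(1-\pi)p_{G_0}}{(1-\pi)p_{G_0}+\pi q},$$

evaluated at the $i$th sample. Any procedure with pFDR $\le\alpha$ satisfies

$$\begin{aligned}(\alpha'-\alpha)P(R>0)&\le E\Big[\frac1{R\vee1}\sum_{i\text{ rejected}}(\alpha'-l_i)\Big]\le N\,E(\alpha'-l_1)_+\\&=N\alpha'\pi\int(q-Q'p_{G_0})_+\le\frac{2Q'}{\ln N}\to0.\qquad\square\end{aligned}$$

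### 3.3. Examples

Conditions 1–4 hold in each example below. For normal models, take $B=C(1+|\omega|^2)$, and let $\eta'$ in Condition 4 double the covariance. For $t$-distributed noise, $B$ is constant. In Condition 3, use the complement of a large ball and finitely many thin slabs. The former handles a diverging mean or scale, and the latter handle a degenerating scale or covariance.

**Example 3.1** (Normal means). Let $\omega\sim\mathcal N(\Sigma^{1/2}\theta,\Sigma)$ in $\mathbb R^k$, so that $S_\eta=X:=\Sigma^{-1/2}\omega$. For each covariance structure in the table, (2.1) is equivalent to the stated moment equations.

| Unknown covariance | Equations for $\mathcal V_\eta$ | $K_\eta(c)$, $c>0$ |
|---|---|---|
| $\sigma^2\mathrm{Id}$ | $\nu(X^TX)=k$ | $y^Ty\le k(1-e^{-2c/k})$ |
| diagonal | $\nu X_j^2=1$ for all $j$ | $y\in[-1,1]^k$, $\prod_j(1-y_j^2)\ge e^{-2c}$ |
| arbitrary | $\nu(XX^T)=\mathrm{Id}$ | $y^Ty\le1-e^{-2c}$ |

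To obtain the last column, fix $\nu X=y$. The divergence is smallest when $X$ is normal under $\nu$, with covariance $(1-|y|^2/k)\mathrm{Id}$, $\mathrm{diag}(1-y_j^2)$ or $\mathrm{Id}-yy^T$, respectively. This $\nu$ has a bounded density with respect to $P_\eta$, and its divergence is $-\frac12\ln\det$ of that covariance.

For $k=1$, $A=\{1\}$ and $\tau>0$, the threshold solves

$$T_*\sqrt{1-e^{-2\tau/T_*}}=\ln Q.$$

At $\tau=\infty$ this is the sample size of the $t$ test [5, Theorem 2.1], which is therefore optimal among all procedures.

Next let $A$ be the unit sphere, and let $\mathcal M_k(r)$ be the mean of $e^{rv_1}$ over it. Taking uniform measures on both sides of (3.2) shows that a ball of radius $r$ has $\Psi=\mathcal M_k(r)$. At $\tau=\infty$, the first row gives $T_*=\mathcal M_k^{-1}(Q)/\sqrt k$. This matches the $F$ test [5, Theorem 3.1 a)], with $k(n-1)$ residual degrees of freedom and effect $\delta/\sqrt k$ per coordinate.

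The third row gives $T_*=\mathcal M_k^{-1}(Q)$. Thus an unknown covariance structure multiplies the required sample size by $\sqrt k$, although the efficient information is the same in all three rows.

**Example 3.2** (Heavy-tailed noise). Let $\omega=\sigma(\theta+\xi)$, where $\xi$ has the $t$ distribution with $r$ degrees of freedom and $\sigma$ is unknown. With $X=\omega/\sigma$, the score is $S=(r+1)X/(r+X^2)$. The null log-likelihood is concave in $\ln\sigma$, so (2.1) reduces to $\nu(XS)=1$.

Since $S^2=XS(r+1-XS)/r$, Jensen's inequality gives $\nu S\le1$. Measures concentrated near $X=1$ approach equality, so $\kappa_\eta(\infty)=1$. For $A=\{1\}$ and $\tau=\infty$, it follows that $n_*\sim(\ln Q)/\delta$.

By [6, Corollary 1.1], the ordinary $t$ test needs asymptotically $z_0(\ln Q)/\delta$ observations, where $z_0$ maximizes $z$ times the noise density. Here $z_0=1$. With unlimited nulls, the ordinary $t$ test is therefore optimal even for Cauchy noise.

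**Example 3.3** (Behrens–Fisher problem). Each observation is a pair of independent variables $X_1\sim\mathcal N(\mu+\theta,\sigma_1^2)$ and $X_2\sim\mathcal N(\mu,\sigma_2^2)$, with $\eta=(\mu,\sigma_1,\sigma_2)$. If $\nu S_\eta=y$, the null likelihood equations read

$$\nu(X_1-\mu)=y\sigma_1^2,\qquad\nu(X_2-\mu)=-y\sigma_2^2,\qquad\nu(X_j-\mu)^2=\sigma_j^2.$$

They allow every $|y|<1/\max(\sigma_1,\sigma_2)$. However, the likelihood can have two local maxima [11], and (2.1) requires the global one.

Put $b_j=\sigma_j^{-2}$. Replace $\mu$ by $\mu+h$ and maximize over the variances. Then (2.1) becomes

$$(1-2yh+b_1h^2)(1+2yh+b_2h^2)\ge1\quad\text{for all }h.$$

Equivalently, $b_1+b_2-4y^2+2y(b_1-b_2)h+b_1b_2h^2\ge0$ for all $h$. The discriminant condition is $y^2\le1/(\sigma_1^2+\sigma_2^2)$. Minimizing the divergence as in Example 3.1 gives, for $c>0$,

$$K_\eta(c)=\Big\{y:\ y^2\le\frac1{\sigma_1^2+\sigma_2^2},\ \ (1-\sigma_1^2y^2)(1-\sigma_2^2y^2)\ge e^{-2c}\Big\}.$$

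The set stops growing at $c=\ln(\sigma_1/\sigma_2+\sigma_2/\sigma_1)$. On the exponential scale, testing more than $(\sigma_1/\sigma_2+\sigma_2/\sigma_1)^n$ nulls brings no further gain. When $\sigma_1\ne\sigma_2$, the binding constraint comes from $h\ne0$, that is, from a null at a positive distance from $P_\eta$. No calculation confined to a small neighborhood of $\eta$ could find this bound. At $\tau=\infty$ and $A=\{1\}$, the paired $t$ test attains it, by [5, Theorem 2.1].

## 4. Tests without a parametric null

### 4.1. The Studentized score

Section 5 of [5] considers an analyst who knows only a statistic $X$ with null mean 0. The null is rejected when the mean of $n$ copies of $X$ is at least $z$ times a standard deviation estimated from the differences within $m$ further pairs. Here $m/(n+m)\to\rho\in(0,1)$, and $z\to\infty$ slowly enough. The conjecture is that the required $n+m$ is asymptotically smallest when $X$ is the score of the underlying family.

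We use the following case of [5, Theorem 4.1]. Suppose $X$ has a density, and its cumulant generating function $\Lambda$ is finite near 0 and diverges at the right end of its domain. Suppose also that the difference of two copies has a bounded continuous density. If false nulls shift $X$ by $\Delta\downarrow0$, up to a common scale factor, then the smallest $n+m$ giving pFDR $\le\alpha$ is asymptotic to

$$\frac{\ln Q}{\Delta(1-\rho)t_0}=\frac{\ln Q}{\Delta}\Big(\frac1{t_0}+\Lambda'(t_0)\Big),\qquad\text{where }t_0>0,\ \ t_0\Lambda'(t_0)=\frac\rho{1-\rho}. \tag{4.1}$$

**Proposition 4.1.** *The conjecture is false. Let $\omega$ be exponential with rate $1-\delta$, where $\delta=0$ under the null. The Studentized score requires $n+m\ge(3+o(1))(\ln Q)/\delta$ for every $\rho$. The statistic $\ln\omega-E_0\ln\omega$, with $\rho=1/2$, requires only $(2+o(1))(\ln Q)/\delta$.*

*Proof.* Write $\omega=\xi/(1-\delta)$ with $\xi$ standard exponential. The score is $\omega-1=(\xi-1+\delta)/(1-\delta)$. So (4.1) applies with $\Delta=\delta$ and $\Lambda'(t)=t/(1-t)$. Its constant is $1/[t_0(1-t_0)]-1\ge3$.

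The second statistic is shifted by $\Delta=-\ln(1-\delta)\sim\delta$, and has $\Lambda(t)=\ln\Gamma(1+t)-t\Gamma'(1)$. Since $\Lambda'(1)=1$, the choice $\rho=1/2$ gives $t_0=1$, and the constant is 2. The differences of two copies are Laplace and logistic, respectively, so the hypotheses of (4.1) hold in both cases. □

With $\theta=2\delta$, this family satisfies the assumptions of [5, Theorem 5.1]. Counting all $n+2m$ observations does not rescue the conjecture. The constant in (4.1) becomes $1/t_0+2\Lambda'(t_0)$, which is at least $1+2\sqrt2$ for the score and equals 3 for the logarithm.

### 4.2. Convex nulls

At a given null distribution, the representation theorem extends to convex nulls of any dimension.

**Proposition 4.2.** *Let the null $\mathcal P$ be a convex set of distributions with densities. Let $\{P_\theta\}$ satisfy Condition 1, with no nuisance parameter, and suppose $P=P_0\in\mathcal P$. Assume that the score satisfies $Pe^{x|S|}<\infty$ for all $x$, and that $0<c<\infty$. Then the limits of the relative power at $P_{t/n}$, for tests of level $u_n$ on $\mathcal P$, are exactly the Laplace transforms of subprobability measures on the closure of*

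$$\Big\{\nu S:\ \nu=wP\text{ a probability measure},\ D(\nu\|P)\le c,\ \sup_{P'\in\mathcal P}P'w\le1\Big\}.$$

The condition on $w$ is the familiar characterization of reverse information projections; see [14]. The proof is in Appendix A3.

**Example 4.1** (Unknown symmetric noise). Let $\mathcal P$ consist of all symmetric densities, and let $P_\theta=\mathcal N(\theta,1)$. The condition becomes $w(x)+w(-x)=2$. The largest value of $\nu S$ is $E_0|X|\approx0.80$, attained for $c\ge\ln2$ by $w=2\cdot\mathbf 1\{x>0\}$. When only the variance is unknown, the corresponding value tends to 1 as $c\to\infty$.

## 5. Summary

For smooth models with nuisance parameters, the sets $K_\eta(c)$ describe every limit of power divided by level, and hence the minimum sample size for pFDR control. Fisher information gives the answer while $\ln N=o(n)$. Beyond that range, the answer depends on the whole null family through (2.1).

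The results are first-order asymptotics with $\pi$ fixed, and the lower bound is for a least favorable distribution of the nuisance parameters. The attaining tests are randomized and are not tuned for small samples. Sparse alternatives and nonconvex infinite-dimensional nulls are not treated here.

## Appendix: Mathematical Proofs

### A1. Proofs of the lemmas

*Proof of Lemma 2.1.* We first show that $M_ne^{sn\bar B}\le e^{Cn}$ for some $s>0$. If $c<\infty$, the left side is at most $u_n^{-1}(P_{\eta_n}e^{sB})^n$, which suffices. If $c=\infty$, take $s=1/(2C_2)$. By (2.3), the left side is at most $e^{Cn}u_n^{-1}P^n_{\eta'}\phi_n\le e^{Cn}$.

Hölder's inequality now gives $M_ne^{x\bar B}\le e^{Cx/s}$ once $sn\ge x$. If $c>0$, then $|Y_n|\le\bar B$. If $c=0$, then for unit vectors $v$,

$$M_ne^{L_nv\cdot Y_n}\le u_n^{-1}\big(P_{\eta_n}e^{a_nv\cdot S_{\eta_n}}\big)^n\le e^{CL_n},$$

so $M_ne^{xv\cdot Y_n}\le e^{Cx}$ once $L_n\ge x$. This proves the moment bound in all cases.

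By Taylor's formula, $\rho_n(t,\eta_n)=M_ne^{t\cdot Y_n+r_n}$ with $|r_n|\le|t|^2\bar B/(2na_n^2)$. The last assertion follows from the moment bound and $na_n^2\to\infty$. □

*Proof of Lemma 2.2.* Drop the subscript $\eta$ from $P,S,Z$, and put

$$F_\nu(\eta')=\nu\ln(p_{\eta'}/p_\eta)=D(\nu\|P)-D(\nu\|P_{\eta'}).$$

We use two observations.

(i) If $\nu Z=0$, $\nabla^2F_\nu(\eta)\le-\lambda\,\mathrm{Id}$ with $\lambda>0$, and $\nu B\le C$, then $F_\nu\le0$ on a ball around $\eta$ whose radius depends only on $\lambda$ and $C$. This follows from Taylor's formula.

(ii) For each $r>0$ there is $\epsilon_r>0$ such that $\|d\nu/dP-1\|_\infty\le\epsilon_r$ implies $F_\nu(\eta')\le-\epsilon_r$ for all $|\eta'-\eta|\ge r$. This follows from (2.4) and Pinsker's inequality.

1) By (i) and (ii), $(1+f)P\in\mathcal V_\eta$ whenever $f\in\mathcal T_\eta$ has small enough supremum norm. Its divergence from $P$ is at most $\|f\|_\infty^2$. The map $f\mapsto P[fS]$ takes $\mathcal T_\eta$ onto $\mathbb R^k$, by the density of $\mathcal T_\eta$ and Condition 2. A linear right inverse of this map gives the claim.

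2) Near $\eta$, the first three derivatives of $F_{\nu_n}$ are uniformly bounded. Moreover $F_{\nu_n}(\eta)=0$ and $F_{\nu_n}\le C/n$. A step of length $n^{-1/2}$ along the gradient gives $\nu_nZ=O(n^{-1/2})$. Adding the inequalities at $\eta\pm h$, with $|h|=n^{-1/3}$, gives $\nabla^2F_{\nu_n}(\eta)\le Cn^{-1/3}\mathrm{Id}$.

Fix $\gamma\in(0,1)$. With $g_0$ as in (2.6), set

$$\nu_n'=(1-\gamma)\nu_n+\gamma(1+b_n\cdot g_0)P,\qquad b_n=-\frac{1-\gamma}{\gamma}\,\nu_nZ\to0.$$

For large $n$ this is a probability measure with $\nu_n'Z=0$ and $\nabla^2F_{\nu_n'}(\eta)\le-\gamma P[ZZ^T]+o(1)$. By (i), $F_{\nu_n'}\le0$ on a ball of some fixed radius $r$. Outside that ball, (ii) gives $F_{\nu_n'}\le C/n-\gamma\epsilon_r<0$. Hence $\nu_n'\in\mathcal V_\eta$ eventually.

If $c<\infty$, convexity gives $D(\nu_n'\|P)\le(1-\gamma)c+o(1)\le c$. Finally, $\nu_n'S=(1-\gamma)\nu_nS+o(1)$. Let $n\to\infty$ along a subsequence, and then let $\gamma\to0$. □

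### A2. Proof of Proposition 2.1

Distant nulls are handled by a composite form of Stein's lemma.

**Lemma A2.1.** *Let the probability measure $\nu$ have a bounded density with respect to $P_{\eta_0}$. Let $F$ be closed in $\Xi$, and let $b<\inf_{\eta\in F}D(\nu\|P_\eta)$. There are $\epsilon>0$ and finitely many bounded $g_j$ such that the events*

$$\mathcal G_n=\{\bar g_j\ge\nu g_j-\epsilon\ \text{ for all }j\}$$

*satisfy $\sup_{\eta\in F}P_\eta^n(\mathcal G_n)\le e^{-nb}$.*

*Proof.* Choose $\epsilon$ with $b+\epsilon$ below the infimum. Say that $g$ covers $\eta$ if $\nu g-\ln P_\eta e^g>b+\epsilon$. By Chernoff's inequality, it suffices to cover $F$ with finitely many bounded functions.

Apply Condition 3 with a small number $\epsilon'$, and put $g_j=(\ln\epsilon')\mathbf 1_{\Omega_j}$. If $P_\eta(\Omega_j)\ge1-\epsilon'$, then

$$\nu g_j-\ln P_\eta e^{g_j}\ge C\epsilon'\ln\epsilon'-\ln(2\epsilon').$$

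For small $\epsilon'$, these functions cover the complement of a compact set. Each remaining point of $F$ is covered by some bounded $g$, by (2.5). The set covered by a given $g$ is open, so compactness completes the proof. □

*Proof of Proposition 2.1.* We may approximate $\Pi$ by a finitely supported measure and take the corresponding combination of tests. It is therefore enough to treat a unit mass at $y\in K_{\eta_0}(c)$. Drop the subscript $\eta_0$, and let $\gamma\in(0,1)$ be small.

**Step 1: The tilted distributions.** If $c>0$, choose $\nu_1\in\mathcal V$ with $D(\nu_1\|P)\le c$ and $|\nu_1S-y|\le\gamma$. Put

$$\nu=(1-\gamma)\nu_1+\gamma P=(1+f)P.$$

Then $D(\nu\|P)<c$. The first and second order conditions for the maximum in (2.1) give $\nu_1Z=0$ and $-\nu_1\ddot\ell\ge0$.

If $c=0$, choose $f\in\mathcal T$ within $\gamma$ of $(1-\gamma)y^TI^{-1}\tilde S$ in $L^2(P)$, and close enough that $Pf^2<2$. In this case put $\nu=P$.

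In both cases $f\in\mathcal T$ and $P[fS]=y+O(\gamma)$. The matrices $J=-\nu\ddot\ell$ and $\Sigma=\nu[ZZ^T]$ are positive definite, and

$$D(\nu\|P_\eta)-D(\nu\|P)\ge\gamma D(P\|P_\eta),\qquad\eta\in\Xi. \tag{A2.1}$$

For $\zeta$ near $\eta_0$, add a linear combination of $1$ and $g_0$ to $f$ to obtain $f_\zeta\in\mathcal T_\zeta$. By (2.6), the matrix of the linear system for the coefficients tends to the identity as $\zeta\to\eta_0$, while its right side tends to 0. Hence $\|f_\zeta-f\|_\infty\to0$. Define

$$\nu_{n,\zeta}=(1+a_nf_\zeta)P_\zeta,\qquad J_{n,\zeta}=-\nu_{n,\zeta}\ddot\ell_\zeta,\qquad\Sigma_{n,\zeta}=\nu_{n,\zeta}[Z_\zeta Z_\zeta^T].$$

Then $\nu_{n,\zeta}Z_\zeta=0$. As $(n,\zeta)\to(\infty,\eta_0)$, we have $\nu_{n,\zeta}\to\nu$ in total variation, $\nu_{n,\zeta}B\to\nu B$, $J_{n,\zeta}\to J$ and $\Sigma_{n,\zeta}\to\Sigma$.

For $\zeta$ near $\eta_0$ and large $n$, the factor $1+a_nf_\zeta$ is bounded away from 0 and $\infty$, and

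$$nD(\nu_{n,\zeta}\|P_\zeta)\le L_n. \tag{A2.2}$$

For $c>0$ this follows from $D(\nu\|P)<c$. For $c=0$ it follows from $D(\nu_{n,\zeta}\|P_\zeta)=\frac12a_n^2P_\zeta f_\zeta^2+O(a_n^3)$.

**Step 2: The test.** Let $\lambda$ be the smallest eigenvalue of $J$. Choose $r$ smaller than the radius in Condition 1, with $2r(\nu B+1)\le\lambda/8$. Put $F=\{\eta\in\Xi:|\eta-\eta_0|\ge r\}$. By (A2.1), (2.4) and Pinsker's inequality, there are numbers

$$D(\nu\|P)<b'<b<\inf_{\eta\in F}D(\nu\|P_\eta).$$

Use the first $n'=\lfloor(1-\gamma)n\rfloor$ observations, and put

$$W=\prod_{i\le n'}\big(1+a_nf_\zeta(\omega_i)\big),\qquad\Delta=\frac1{\sqrt{n'}}\sum_{i\le n'}Z_\zeta(\omega_i).$$

Let $\mathcal E$ be the event that $\mathcal G_{n'}$ of Lemma A2.1 occurs and that

$$\ln W\le\min\{n'b',\,(1-\gamma/2)L_n\},\qquad\bar B\le\nu B+1,\qquad\Big\|\frac1{n'}\sum_{i\le n'}\ddot\ell_\zeta(\omega_i)+J_{n,\zeta}\Big\|\le n^{-1/4}.$$

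Let $U$ be a sufficiently small closed ball around $\eta_0$, of radius at most $r/2$. Under $\nu_{n,\zeta}^{n'}$, the mean of $\ln W$ is at most $(1-\gamma)L_n$ by (A2.2), and its variance is $O(na_n^2)=O(L_n)$. All the other summands have bounded variances. Step 1 and Chebyshev's inequality therefore give

$$\inf_{\zeta\in U}\nu_{n,\zeta}^{n'}(\mathcal E)\to1.$$

We may also assume that, for $\zeta\in U$ and large $n$, $J_{n,\zeta}\ge(\lambda/2)\mathrm{Id}$, and that $J_{n,\zeta}$ and $\Sigma_{n,\zeta}$ stay in a compact set of positive definite matrices.

Given $C_0$, choose $R_0$ so that $\mathcal N(J_{n,\zeta}x,J_{n,\zeta})$ gives mass at least $1-\gamma$ to $\{|z|\le R_0\}$ for all $|x|\le C_0$. On that ball, let $h$ be the density of $\mathcal N(0,J_{n,\zeta})$ divided by that of $\mathcal N(0,\Sigma_{n,\zeta})$. Let $h=0$ elsewhere. The test is

$$\phi_{n,\zeta}=(1-\gamma)\,u_n\,W\,h(\Delta)\,\mathbf 1_{\mathcal E}. \tag{A2.3}$$

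Since $h$ is uniformly bounded and $u_nW\le e^{-\gamma L_n/2}$ on $\mathcal E$, we have $\phi_{n,\zeta}\le1$ for large $n$.

Rejecting with probability proportional to a likelihood ratio is the device behind the randomized Markov inequality [18]. The matrices $J$ and $\Sigma$ are those of the quadratic expansion under misspecification [16]. The factor $h$ removes the effect of their being different.

**Step 3: The level.** For $\eta\in F$, Lemma A2.1 gives

$$u_n^{-1}P_\eta^n\phi_{n,\zeta}\le Ce^{n'(b'-b)}\to0$$

uniformly. For $|\eta-\eta_0|<r$, write $\eta=\zeta+x/\sqrt{n'}$. A change of measure gives

$$u_n^{-1}P_\eta^n\phi_{n,\zeta}=(1-\gamma)\,\nu_{n,\zeta}^{n'}\big[h(\Delta)\mathbf 1_{\mathcal E}\,e^{\Lambda}\big],\qquad\Lambda=\sum_{i\le n'}\ln\frac{p_\eta}{p_\zeta}(\omega_i). \tag{A2.4}$$

On $\mathcal E$, Taylor's formula gives

$$\big|\Lambda-x\cdot\Delta+\tfrac12x^TJ_{n,\zeta}x\big|\le|x|^2\big(n^{-1/4}+|\eta-\zeta|(\nu B+1)\big). \tag{A2.5}$$

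Take any sequence of pairs $(\zeta,\eta)$. Pass to a subsequence along which $J_{n,\zeta}\to J'$, $\Sigma_{n,\zeta}\to\Sigma'$, and either $|x|\to\infty$ or $x\to x'$.

If $|x|\to\infty$, then wherever the integrand is nonzero,

$$\Lambda\le R_0|x|-(\lambda/8-o(1))|x|^2.$$

So (A2.4) tends to 0.

If $x\to x'$, the right side of (A2.5) tends to 0 and the integrand in (A2.4) is bounded. By Lyapunov's theorem, $\Delta$ converges in law to $\mathcal N(0,\Sigma')$. Hence (A2.4) tends to

$$(1-\gamma)\int_{|z|\le R_0}e^{x'\cdot z-x'^TJ'x'/2}\,\mathcal N(0,J')(dz)=(1-\gamma)\,\mathcal N(J'x',J')\{|z|\le R_0\}. \tag{A2.6}$$

This is at most $1-\gamma$. Thus, for large $n$, every $\phi_{n,\zeta}$ has level $u_n$ on all of $\Xi$. For the remaining $n$, use the zero test.

**Step 4: The power.** Take any sequence with $\zeta\in U$ and $|\eta-\zeta|\le C_0/\sqrt n$. Pass to a subsequence as in Step 3 along which $\zeta$ and $P_\zeta[f_\zeta S_\zeta]$ also converge. Let $M_n$ and $Y_n$ be as in Lemma 2.1, for the test $\phi_{n,\zeta}$ at $\eta$. By (A2.6), the mass of $M_n$ tends to a number $m_0\in[(1-\gamma)^2,1]$.

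By (A2.5), $M_n$ has a uniformly bounded density with respect to $\nu_{n,\zeta}^{n'}\times P_\eta^{n-n'}$. Under this product measure, $Y_n$ has variance $O(1/(na_n^2))\to0$ and mean

$$\frac{n'}{na_n}\,\nu_{n,\zeta}S_\eta=\frac{n'}{n}\,P_\zeta[f_\zeta S_\zeta]+O\Big(\frac{|\eta-\zeta|}{a_n}\Big)=(1-\gamma)P_\zeta[f_\zeta S_\zeta]+o(1).$$

Call the limit $y'$. Lemma 2.1 gives $\rho_{n,\zeta}(t,\eta)\to m_0e^{t\cdot y'}$, uniformly for $|t|\le T$.

By choosing first $\gamma$ and then $U$ small, we ensure $|m_0e^{t\cdot y'}-e^{t\cdot y}|\le\epsilon/2$ for all $|t|\le T$. Neither choice depends on $C_0$. Since the sequence was arbitrary, the proposition follows. □

### A3. Proof of Proposition 4.2

Lemma 2.1 with $0<c<\infty$, and the argument leading to (2.7), use no structure of the null. For any closed ball $O$ around a support point of a limit $\Pi$, they give measures $\nu_n=w_nP$ with

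$$\nu_nS\in O,\qquad\limsup D(\nu_n\|P)\le c,\qquad\sup_{P'\in\mathcal P}\nu_n\ln(p'/p)=O(1/n).$$

The $w_n$ are uniformly integrable, so a subsequence converges weakly in $L^1(P)$ to some $w$. Put $\nu=wP$. By (2.5), $D(\nu\|P)\le c$. Applying (2.5) to large multiples of $|S|\mathbf 1\{|S|>r\}$ shows that $S$ is uniformly integrable under the $\nu_n$. Hence $\nu S\in O$.

For $P'\in\mathcal P$ and $0<s<1$, the mixture $(1-s)P+sP'$ belongs to $\mathcal P$, and $\ln(1-s+sp'/p)$ is bounded below. Passing to the limit gives $\nu\ln(1-s+sp'/p)\le0$. Divide by $s$ and let $s\downarrow0$. Monotone convergence yields $P'w=\nu(p'/p)\le1$. This proves necessity.

Conversely, take $\nu=wP$ as in the statement. Replacing $w$ by $(1-\gamma)w+\gamma$, with $\gamma$ arbitrarily small, we may assume $D(\nu\|P)<c$. Put $W=\prod_{i\le n}w(\omega_i)$ and

$$\phi_n=u_nW\,\mathbf 1\{u_nW\le1\}.$$

This test has level $u_n$. Its measure $M_n$ is the restriction of $\nu^n$ to $\{\ln W\le L_n\}$. By the law of large numbers, that event has probability tending to 1, and $Y_n\to\nu S$. Lemma 2.1 gives the limit $e^{t\cdot\nu S}$. Finite combinations and a diagonal argument give every subprobability measure. □
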